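# Reordering the Chen-Teboulle algorithm gains a factor π/2 on separable problems in the incoherent limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** For separable objectives, the proximal point derivation of the Chen-Teboulle algorithm works with the coordinates in any order. We show that when the row and column norms of the constraint matrix are negligible compared with its operator norm, some order raises the step-size bound by a factor approaching $\pi/2$. An example shows that no larger factor can be guaranteed by this derivation.

## 1 Background

A change of norm can turn the proximal point algorithm into a splitting method [HY12]. Becker [Bec19] obtained the Chen-Teboulle algorithm [CT94] for $\min f(x)+g(Ax)$ in this way. He chose a metric $V$ that cancels the upper triangle of the optimality operator, and the requirement $V\succ0$ became the step-size bound
$$\lambda L<1,\qquad L=\sqrt{\|A\|^2+1}.$$
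Ma [Ma20], building on [HMY20], relaxed this to $\lambda^2L^2<4/3$, which is optimal for the constant-step iteration. The related Chambolle-Pock method also has the bound $4/3$ [LY22]. With extrapolation parameter $\theta>1/2$ its bound is $4/(1+2\theta)<2$ [BUG23]; see [Upa26] for smaller $\theta$.

Becker remarks that his $V$ is one of many candidates, and we ask how much the others can achieve. The upper triangle depends on the order of the variables. If $f$ and $g$ are separable, every order of the scalar coordinates gives a method with the same number of matrix multiply-adds and proximal evaluations per iteration.

Call the problem *incoherent* if the row and column norms of $[A,-I]$ are small compared with $L$. For separable problems we prove the following in the incoherent limit.

- Some order gives $V\succ0$ with $\lambda L$ approaching $\pi/2$. For the all-ones matrix, no triangularizing $V$ does better.
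- Some order converges with $\lambda L$ approaching $\pi/\sqrt3$. For the all-ones matrix, no order with a larger constant is non-expansive in a Hilbert norm independent of $f$ and $g$.
- Splitting the primal and the dual variables into just two groups each doubles the constant $4/3$ to $8/3$. For the all-ones matrix, this is the exact convergence threshold with two groups.

The closest work on ordering is by Oswald and Zhou [OZ15]. Following a suggestion of Kashin, they used the Kadison-Singer theorem to find an order in which triangular truncation increases a norm by at most a large constant. We need an order that *decreases* a norm, by the sharp constant. Our proof adapts the barrier method of [MSS15] in the form used by Leake and Ravichandran [LR16].

Other primal-dual coordinate schemes include [CWY16] and the randomized method of [LM18]. Randomized methods can take much longer steps. They do not iterate a fixed resolvent, and our bounds do not concern them.

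### 1.1 Proximal point algorithm

Let $\mathcal A$ be a maximal monotone operator on a Euclidean space, and suppose it has a zero. For symmetric $V$, consider the iteration $u\mapsto u^+$ given by
$$0\in V(u^+-u)+\mathcal Au^+. \tag{1}$$
If $V\succ0$, this is the proximal point algorithm in the norm $\|\cdot\|_V$, and it converges to a zero of $\mathcal A$.

### 1.2 Interlacing families

A real polynomial is *stable* if it does not vanish when all its variables lie in the open upper half-plane. An example is $\det(Z-B)$, where $B$ is symmetric and $Z$ is a diagonal matrix of variables. Differentiating, or fixing a variable at a real value, gives a stable polynomial or zero.

A point $v$ is *above the roots* of $p$ if $p>0$ on the orthant $\{\zeta\ge v\}$. We use two results of [MSS15].

**(F1)** [Lemma 5.7] Above the roots of a stable $p$, each $\partial_ip/p$ is non-negative and non-increasing in every variable.

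It follows that a point above the roots of $p$ is above those of $\partial_ip$, unless $\partial_ip\equiv0$. Indeed, a zero of $\partial_ip$ there would spread to a whole orthant.

**(F2)** [Theorems 3.4 and 4.5] For independent, finitely supported random vectors $v_i$, some outcome has $\lambda_{\max}(\sum v_iv_i^T)$ at most the largest root of $\mathbb E\det(tI-\sum v_iv_i^T)$.

## 2 Chen-Teboulle algorithm in several rounds

Let $A\in\mathbb R^{m\times n}$. Throughout, $f(x)=\sum f_j(x_j)$ and $g(z)=\sum g_i(z_i)$ are proper, closed and convex. Put
$$w=(x,z),\qquad F(w)=f(x)+g(z),\qquad K=[A,\,-I].$$
The problem is to minimize $F(w)$ subject to $Kw=0$. Its saddle-points $u=(w,y)$, which we assume exist, are the zeros of
$$\mathcal A=\begin{pmatrix}\partial F&K^T\\-K&0\end{pmatrix}.$$
We have $\|K\|=L$. Let $\rho$ be the largest Euclidean norm of a row or column of $K$, so that the incoherent limit is $\rho/L\to0$. For example, $\rho/L=O(n^{-1/2})$ for every $n\times n$ matrix $A$ with entries in $[1,2]$.

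A *schedule with $r$ rounds* assigns a round $s_j\in\{1,\dots,r\}$ to each $w_j$ and a round $t_i\in\{1,\dots,r\}$ to each $y_i$. Each round updates its primal coordinates in parallel, and then its dual coordinates in parallel:
$$w_j^+=\operatorname{prox}_{\lambda F_j}\big(w_j-\lambda(K^T\bar y)_j\big),\qquad y_i^+=y_i+\lambda(K\bar w)_i. \tag{2}$$
Here $\bar u_a=2u_a^+-u_a$ if coordinate $a$ has already been updated, and $\bar u_a=u_a$ otherwise.

The $r$ rounds form one *sweep*, and the same sweep is repeated. It uses each entry of $K$ twice and each scalar proximity operator once. For $r=1$ it is Becker's form of the Chen-Teboulle algorithm.

### 2.1 Scaled norm view-point

Define the $r\times r$ sign matrix $\Sigma$ and a signed copy $N$ of $K$ by
$$\Sigma_{ts}=\begin{cases}1&s\le t,\\-1&s>t,\end{cases}\qquad N_{ij}=\Sigma_{t_is_j}K_{ij}.$$
With $\tau=1/\lambda$ and $\Delta u=u^+-u$, the sweep reads
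$$\tau\Delta w-N^T\Delta y+K^Ty^++\xi=0,\qquad \xi\in\partial F(w^+), \tag{3}$$
$$\tau\Delta y-N\Delta w-Kw^+=0. \tag{4}$$
This is (1) with
$$V=\begin{pmatrix}\tau I&-N^T\\-N&\tau I\end{pmatrix},\qquad\text{and}\qquad \boxed{V\succ0\iff\lambda\|N\|<1.} \tag{5}$$

Apart from the diagonal, these are all the symmetric matrices that make $V+\mathcal A$ triangular in some order of the coordinates. Triangularity fixes the entries of $V$ on one side of the diagonal, and symmetry fixes those on the other. Cutting the order into runs of primal and dual coordinates gives the schedule.

We will need the spectrum of $\Sigma$. Let $(\Pi v)_t=v_{t-1}$, with the convention $v_0=-v_r$. Then $\Sigma=I+\Pi+\dots+\Pi^{r-1}$ and $\Pi^r=-I$, so
$$\Sigma(I-\Pi)=2I. \tag{6}$$
The eigenvalues of $\Pi$ are $e^{\mathrm i(2k-1)\pi/r}$, $k=1,\dots,r$. It has orthonormal eigenvectors whose entries all have modulus $r^{-1/2}$. Hence $\Sigma$ is normal, its eigenvalues have moduli $1/\sin\frac{(2k-1)\pi}{2r}$, and
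$$\|\Sigma\|=\frac r{\kappa_r},\qquad \kappa_r:=r\sin\frac\pi{2r}\ \nearrow\ \frac\pi2. \tag{7}$$

### 2.2 Indefinite $V$

The argument behind the constant $4/3$ [HMY20] extends to schedules.

**Lemma 1.** *If $P=I-\lambda^2(N^TN-\frac14K^TK)\succ0$, then the iterates converge to a saddle-point, and the sweep is non-expansive in a Hilbert norm independent of $f$ and $g$.*

*Proof.* Let $(w,y)$ denote the difference of two trajectories. Put $v=y-\lambda Nw$ and $\eta=\lambda Kw$, so that (4) says $\Delta v=\eta^+$. Pair (3) with $\lambda w^+$, and use (4) and the monotonicity of $\partial F$:
$$\langle P\Delta w,w^+\rangle-\tfrac14\langle\Delta\eta,\eta^+\rangle+\langle\Delta v,v^+\rangle\le0.$$
The form $E=\|w\|_P^2+\|v\|^2+\frac14\|\eta\|^2$ is positive definite, and twice the last inequality is
$$E^++\|\Delta w\|_P^2+\tfrac14\|\eta+\eta^+\|^2\le E.$$
This proves non-expansiveness.

Now let the second trajectory be a saddle-point. The iterates are bounded, $\Delta w\to0$ and $\eta+\eta^+\to0$. Hence $\eta\to0$, and $\Delta y\to0$ by (4). By (1), any cluster point is a saddle-point. Since $E$ measured from that point is non-increasing, the whole sequence converges to it. ∎

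## 3 Choosing the order

### 3.1 A selection lemma

Choosing a schedule means picking one of several options for each coordinate. The next lemma makes all these choices at once. Its essential feature is that $b$ has coefficient exactly one in the conclusion. We write $B[T]$ for a principal submatrix.

**Lemma 2.** *Let $B$ be a real symmetric matrix whose indices are partitioned into groups $G_1,\dots,G_d$ of size $R$. Let $b\ge0$ and $\varrho>0$, and suppose that for every $i$,*
$$B[G_i]=0,\qquad B\preceq RbI,\qquad \sum_{a\in G_i}(B^2)_{aa}\le R^2\varrho^2.$$
*Then some set $T$ with one index from each group satisfies $B[T]\preceq(b+2\varrho)I$.*

*Proof.* Let $Z$ be diagonal, with the variable $\zeta_i$ on $G_i$. Define the stable polynomials
$$p_0=\det(Z-B),\qquad p_i=\frac{\partial_i^{R-1}p_{i-1}}{(R-1)!}=\sum_H\det\big((Z-B)[H]\big). \tag{8}$$
The sum is over the sets $H$ that contain one index from each of $G_1,\dots,G_i$ and all indices of the other groups. Put
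$$\alpha=R(b+\varrho),\qquad\alpha'=b+2\varrho,\qquad\phi=\frac R\alpha+\frac{R\varrho}{\alpha^2}.$$
Let $v^i$ have its first $i$ coordinates equal to $\alpha'$ and the rest equal to $\alpha$. We prove by induction that
$$v^i\text{ is above the roots of }p_i,\qquad\text{and}\qquad\frac{\partial_jp_i}{p_i}(v^i)\le\phi\quad\text{for }j>i. \tag{9}$$

For $i=0$, we have $\alpha I-B\succeq R\varrho I$ and
$$(\alpha I-B)^{-1}=\frac I\alpha+\frac B{\alpha^2}+\frac{B^2(\alpha I-B)^{-1}}{\alpha^2}\preceq\frac I\alpha+\frac B{\alpha^2}+\frac{B^2}{\alpha^2R\varrho}.$$
Summing the diagonal entries over $G_j$ gives (9).

For the inductive step, write $p=p_{i-1}$ and $t=\zeta_i$. Let $\zeta'$ denote the other variables and $v'$ the corresponding part of $v^{i-1}$. By (F1), the coefficient $c(\zeta')$ of $t^R$ is positive for $\zeta'\ge v'$. On that orthant,
$$p=c\prod_{k=1}^R(t-\theta_k),\qquad p_i=c\,(Rt-\sigma),\qquad\sigma=\sum_k\theta_k,$$
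with real roots $\theta_k<\alpha$.

*Partial fractions.* Fix $j\ne i$. Factoring $p$ in $\zeta_j$ shows that $\operatorname{Im}(\partial_jp/p)\le0$ when all variables are in the upper half-plane. By continuity, this remains true for real $\zeta'\ge v'$ and $\operatorname{Im}t>0$. A real rational function of $t$ with this property has only simple real poles, with positive residues. Therefore
$$\frac{\partial_jp}p=\frac{\partial_jc}c+\sum_k\frac{c_{jk}}{t-\theta_k},\qquad c_{jk}\ge0,\qquad\sum_kc_{jk}=-\partial_j\sigma. \tag{10}$$
The last identity compares the coefficients of $1/t$ at infinity. In particular, $\sigma$ is non-increasing on the orthant.

*The roots at $v'$ are non-negative.* Let $h(t,s)$ be $p/c$ at $\zeta'=v'+s\mathbf 1$, and let $\theta(s)$ be its smallest root. By (8), $h(t,s)\to\det(tI-B[G_i])=t^R$ coefficientwise as $s\to\infty$. So $\theta(s)$ is continuous and tends to $0$. By (10), $\partial_s\log|h|\le0$ wherever $t<\theta(s)$.

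Suppose $\theta(0)<0$. Take $t=\theta(0)$, and let $s_0$ be the largest $s$ with $\theta(s)=t$. Then $|h(t,s)|$ vanishes at $s_0$ but is positive and non-increasing for $s>s_0$, which is impossible.

*Completing the step.* At $v'$, the inductive hypothesis and convexity give
$$\phi\ge\sum_k\frac1{\alpha-\theta_k}\ge\frac R\alpha+\frac\sigma{\alpha^2}.$$
Thus $\sigma\le R\varrho$, and
$$R\alpha'-\sigma\ge\alpha\ge\alpha-\theta_k>0.$$
Since $\sigma$ is non-increasing, $v^i$ is above the roots of $p_i$. For $j>i$, (10) gives
$$\frac{\partial_jp_i}{p_i}(v^i)=\frac{\partial_jc}c+\frac{\sum_kc_{jk}}{R\alpha'-\sigma}\le\frac{\partial_jc}c+\sum_k\frac{c_{jk}}{\alpha-\theta_k}=\frac{\partial_jp}p(v^{i-1})\le\phi.$$
This proves (9).

Taking $i=d$, we find $\sum_T\det(tI-B[T])>0$ for $t\ge\alpha'$. For large $\gamma$, write $B+\gamma I$ as a Gram matrix, and choose one of its vectors from each group, uniformly and independently. The sum of their outer products has the characteristic polynomial of $B[T]+\gamma I$, up to a fixed power of $t$. Now (F2) gives the required $T$. ∎

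### 3.2 Larger step-sizes

**Theorem 3.** *Let $A$ be any real matrix and let $r\ge1$.*

*(a) There is a schedule with $r$ rounds for which $V\succ0$ whenever*
$$\boxed{\lambda<\Big(\frac L{\kappa_r}+2\rho\Big)^{-1}.}$$

*(b) There is a schedule with $r$ rounds for which the conclusions of Lemma 1 hold, for all separable $f,g$ with a saddle-point, whenever*
$$\boxed{\lambda<\Big(\frac{\sqrt3\,L}{2\kappa_r}+4\rho\Big)^{-1}.}$$

*Proof.* (a) Take
$$B=\begin{pmatrix}0&(K\otimes\Sigma)^T\\K\otimes\Sigma&0\end{pmatrix},$$
with one group of $r$ indices for each coordinate of $u$. By (7), Lemma 2 applies with $R=r$, $b=L/\kappa_r$ and $\varrho=\rho$. The set $T$ is a schedule, and $\lambda_{\max}(B[T])=\|N\|$. Hence $\|N\|\le L/\kappa_r+2\rho$, and (5) applies.

(b) We reserve a quarter of the dual options for the last round. Let $R=4r$. A primal group lists each round four times. A dual group lists each round three times, followed by $r$ further copies of round $r$.

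Let $\widehat\Sigma$ be the resulting $R\times R$ matrix of signs $\Sigma_{ts}$, and let $J_k$ be the $k\times k$ all-ones matrix. The last row of $\Sigma$ consists of ones, so
$$0\preceq\widehat\Sigma^T\widehat\Sigma-\frac R4J_R=3\,\Sigma^T\Sigma\otimes J_4\preceq\frac{3R^2}{4\kappa_r^2}I.$$
Put $\beta=\sqrt3L/(2\kappa_r)$ and $C=K^TK/(4\beta)$. A Schur complement then gives
$$\begin{pmatrix}-C\otimes J_R&(K\otimes\widehat\Sigma)^T\\K\otimes\widehat\Sigma&0\end{pmatrix}\preceq R\beta I.$$
Since $L/(4\beta)<\pi/(4\sqrt3)<0.454$, each row of $C$ has norm at most $0.454\rho$, and $\|C\|\le\beta$.

Let $B$ be the displayed matrix with the diagonal of $C$ set to zero. Lemma 2 applies with $b=\beta+0.454\rho$ and $\varrho=1.1\rho$, because $1+0.454^2<1.1^2$. Restoring the diagonal of $C$ only lowers the selected matrix. With $\varepsilon=8\rho/3$, we obtain a schedule for which
$$\begin{pmatrix}-C&N^T\\N&0\end{pmatrix}\preceq(\beta+\varepsilon)I.$$
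A second Schur complement gives
$$N^TN-\tfrac14K^TK\preceq(\beta+\varepsilon)^2I+\varepsilon C\preceq(\beta+\tfrac32\varepsilon)^2I=(\beta+4\rho)^2I,$$
so Lemma 1 applies. ∎

The table lists the resulting bounds on $\lambda L$ as $\rho/L\to0$.

| Rounds | $V\succ0$ | Convergence |
|---|---|---|
| 1 | $1$ [Bec19] | $2/\sqrt3\approx1.15$ [Ma20] |
| 2 | $\sqrt2\approx1.41$ | $\sqrt{8/3}\approx1.63$ |
| 3 | $3/2$ | $\sqrt3\approx1.73$ |
| $r\to\infty$ | $\pi/2\approx1.57$ | $\pi/\sqrt3\approx1.81$ |

### 3.3 A random schedule

Theorem 3 is an existence result. One random draw achieves part (a), up to a logarithmic factor in the second term.

We use the matrix Chernoff bound [Tro12, Theorem 1.1]. For independent $v_k\in\mathbb R^D$ with $\|v_k\|\le\rho$, and for $t\ge\mu=\|\sum\mathbb Ev_kv_k^T\|$, it gives
$$\Pr\Big\{\Big\|\sum v_kv_k^T\Big\|\ge t\Big\}\le De^{-(t\ln(t/\mu)-t+\mu)/\rho^2}\le De^{-(\sqrt t-\sqrt\mu)^2/\rho^2}.$$
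Choose all $s_j$ and $t_i$ uniformly and independently. First apply the bound to the vectors $v_j=r^{-1/2}Ke_j\otimes\Sigma e_{s_j}$, for which
$$\sum_j\mathbb Ev_jv_j^T=r^{-2}KK^T\otimes\Sigma\Sigma^T.$$
Then condition on the $s_j$ and apply it to the rows of $N$. These are independent, and $\mathbb E[N^TN\mid s]$ is the Gram matrix of the $v_j$. For any $\ell>0$ we get
$$\|N\|\le L/\kappa_r+2\rho\sqrt\ell$$
with probability at least $1-(mr+m+n)e^{-\ell}$.

## 4 Limits on the step-size

In Sections 4.1–4.3 we take $A=J_n$. Then $\|A\|=n$, $L=\sqrt{n^2+1}$ and $\rho=\sqrt{n+1}$. As $n\to\infty$, the two bounds of Theorem 3 on $\lambda n$ tend to $\kappa_r$ and $2\kappa_r/\sqrt3$.

### 4.1 Any triangularizing metric

We allow an arbitrary diagonal in $V$, that is, a separate step-size for every coordinate.

**Theorem 4.** *Let $A=J_n$, and take any schedule with $r$ rounds and any positive coordinate step-sizes. Let $\bar\lambda_x$ and $\bar\lambda_y$ be their arithmetic means over $x$ and over $y$. If $V\succ0$, then*
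$$n\sqrt{\bar\lambda_x\bar\lambda_y}<\kappa_r<\pi/2.$$

*Proof.* Since $V\succ0$, the matrix with entries $\sqrt{\lambda_{y_i}}\,\Sigma_{t_is_j}\sqrt{\lambda_{x_j}}$ has norm less than one. Let $\mu_t$ and $\nu_t$ be the shares of $\sum\lambda_{y_i}$ and $\sum\lambda_{x_j}$ that belong to round $t$. Merging the rows and the columns of each round shows that this norm is
$$n\sqrt{\bar\lambda_x\bar\lambda_y}\,\|W\|,\qquad W=\operatorname{diag}(\mu)^{1/2}\,\Sigma\,\operatorname{diag}(\nu)^{1/2}.$$
It remains to prove $\|W\|\ge1/\kappa_r$.

Let $v_t=e^{\mathrm i\pi(\nu_1+\dots+\nu_t)}$, so that $v_0=1=-v_r$. Put $h_t=(v_t-v_{t-1})/\sqrt{\nu_t}$, with $h_t=0$ if $\nu_t=0$. By (6), $Wh=2\operatorname{diag}(\mu)^{1/2}v$, which has norm $2$. Also
$$\|h\|^2=\sum_t\psi(\nu_t),\qquad\psi(a)=\frac{4\sin^2(\pi a/2)}a=2\int_0^\pi\sin(a\theta)\,d\theta.$$
The integral shows that $\psi$ is concave on $[0,1]$. Hence $\|h\|^2\le r\psi(1/r)=4\kappa_r^2$. ∎

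### 4.2 Failure of convergence

We now construct problems on which the sweep itself fails. Let $\iota$ be the indicator function of $\{0\}$. Given $\Omega\subset\{1,\dots,n\}$, set $g_i=\iota$ for all $i$ and $f_j=\iota$ for $j\notin\Omega$. Those coordinates stay at zero, so we omit them. Let $A_0$ and $N_0$ consist of the remaining columns of $K$ and $N$.

Call a pair $\omega=(u,u^+)$ a *transition* if it satisfies (4), and define $\xi(\omega)\in\mathbb R^\Omega$ by the equality in (3). Transitions form a vector space, and $\xi$ is linear. Each $x\in\mathbb R^\Omega$ gives a transition
$$u^+=-u=\big(x,\ \lambda(N_0+\tfrac12A_0)x\big),\qquad\xi=2\tau(\lambda^2Q-I)x, \tag{11}$$
where $Q=(N_0-\frac12A_0)^T(N_0+\frac12A_0)$.

Let $a_j$ be the fraction of the dual coordinates that are updated before $x_j$. Counting signs gives
$$(N_0^TN_0)_{jk}=n(1-2|a_j-a_k|),\qquad(N_0^TA_0)_{jk}=n(1-2a_j),$$
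and so
$$Q_{jk}=n\big(\tfrac34-2|a_j-a_k|+a_k-a_j\big). \tag{12}$$

**Theorem 5.** *Let $A=J_n$ and $\lambda^2n^2\ge\frac43\min(r,8)$. For every schedule with $r$ rounds, there are separable $f,g$ with a saddle-point for which the sweep has an orbit of period two.*

*Proof.* It suffices to find $\Omega$ for which $Q$ is entrywise non-negative with Perron root at least $\tau^2$. For the Perron vector $x$, (11) then gives $\xi=dx$ with $d\ge0$. Taking $f_j(t)=dt^2/2$ on $\Omega$ makes the sweep linear, and it exchanges $u^+$ and $-u^+$. The origin is a saddle-point.

If $r\le8$, let $\Omega$ be the largest set of $x$-coordinates that share a round. All entries of $Q$ equal $3n/4$, so its Perron root is at least $3n^2/(4r)$.

If $r>8$, choose at least $n/4$ indices whose $a_j$ lie in an interval of length $1/4$. Then
$$Q_{jk}\ge n(\tfrac34-3|a_j-a_k|)\ge0.$$
The middle expression is symmetric in $j,k$, so the Perron root of $Q$ is at least its mean row sum. The mean of $|a_j-a_k|$ is at most $1/8$, since any point of the interval separates at most half of the ordered pairs. The Perron root is therefore at least $3n^2/32$. ∎

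For $r=2$, this matches Theorem 3(b): as $n\to\infty$, the convergence threshold of the best schedule tends to $\lambda^2L^2=8/3$.

### 4.3 Any Hilbert norm

With many rounds, the constant $\pi/\sqrt3$ is the limit of non-expansiveness in a fixed Hilbert norm.

**Theorem 6.** *Fix $c>\pi/\sqrt3$, and let $A=J_n$ and $\lambda=c/n$ with $n$ sufficiently large in terms of $c$. For every schedule, with any number of rounds, there is no inner-product norm in which the sweep is non-expansive for all separable $f,g$ with a saddle-point.*

*Proof.* Suppose $\|\cdot\|_*$ is such a norm, and put $q(\omega)=\|u\|_*^2-\|u^+\|_*^2$. Then
$$\xi_j(\omega)x_j^+\ge0\text{ for all }j\in\Omega\quad\Longrightarrow\quad q(\omega)\ge0. \tag{13}$$
Indeed, such a transition is a step of a sweep that fixes the origin. Take $f_j(t)=\xi_jt^2/(2x_j^+)$ if $x_j^+\ne0$, and $f_j=\iota$ otherwise.

*Choice of $\Omega$.* With all $n$ columns of $A$ present, $\operatorname{tr}(\lambda^2N_0^TN_0)=c^2$, so $I-\lambda^2N_0^TN_0$ has nullity at most $c^2$. A symmetric matrix has an invertible principal submatrix whose size is its rank. We can thus choose $|\Omega|\ge n-c^2$ with $I-\lambda^2N_0^TN_0$ invertible. The transitions
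$$u=(h,\lambda N_0h),\qquad u^+=0,\qquad\xi=\tau(I-\lambda^2N_0^TN_0)h \tag{14}$$
show that $\xi$ is onto.

*Shifting a transition.* Let $\mathcal K$ be the space of points $k=(k_x,k_y)$ with $\mathbf 1^Tk_x=\mathbf 1^Tk_y=0$. For $k\in\mathcal K$, the pair $(k,k)$ is a transition with $\xi=0$, and
$$q(\omega+(k,k))=q(\omega)+\ell(k,\omega),\qquad\ell(k,\omega)=2\langle k,u-u^+\rangle_*.$$
Suppose $k_x$ has no zero entry; such $k$ are dense in $\mathcal K$. If $\xi_j(\omega)k_{x,j}\ge0$ for all $j$, then (13) applies to $\omega+t(k,k)$ for all large $t$, so $\ell(k,\omega)\ge0$.

Applying this to $\pm\omega$ shows that $\ell$ vanishes when $\xi(\omega)=0$. Since $\xi$ is onto, we can write $\ell=\sum_j\ell_j(k)\xi_j$ with linear functionals $\ell_j$, and $\ell_j(k)k_{x,j}\ge0$ on $\mathcal K$. Two linear functionals with a non-negative product are proportional, so $\ell_j(k)=d_jk_{x,j}$ with $d_j\ge0$.

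The transition $u=u^+=(0,\mathbf 1)$ has $\ell=0$ and $\xi=-n\mathbf 1$. Hence $\sum d_jk_{x,j}=0$ on $\mathcal K$, and all the $d_j$ have a common value $d$. To see that $d\ne0$, take $h\ne0$ in (14) with $\mathbf 1^Th=\mathbf 1^TN_0h=0$. Then $k=u$ lies in $\mathcal K$, and $\ell=2\|k\|_*^2>0$. We conclude that
$$q(\omega+(k,k))=q(\omega)+d\,\langle k_x,\xi(\omega)\rangle,\qquad d>0. \tag{15}$$

*A large eigenvalue.* Let
$$\Gamma(t)=\frac8{\pi^2}\sum_{l=1,3,5,\dots}\frac{\cos l\pi t}{l^2}$$
be the 2-periodic function equal to $1-2|t|$ on $[-1,1]$. For $1\le|t|\le4/3$ we have $1-2|t|\le-1\le\Gamma(t)$ and $\cos\pi t<0$. Thus
$$(1-2|t|)\cos\pi t\ge\Gamma(t)\cos\pi t\qquad\text{for }|t|\le4/3.$$
The right side is a cosine series with non-negative coefficients and constant term $4/\pi^2$.

Put $t_{jk}=\frac43(a_j-a_k)$. Each sum $\sum_{j,k}\cos(l\pi t_{jk})$ is a squared modulus, so it is non-negative. By (12), the symmetric part of $Q$ has entries $\frac{3n}4(1-2|t_{jk}|)$. Testing it on the vector $(e^{4\pi\mathrm ia_j/3})_j$ gives
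$$\lambda_{\max}\Big(\frac{Q+Q^T}2\Big)\ge\frac{3n}{4|\Omega|}\sum_{j,k}\Gamma(t_{jk})\cos\pi t_{jk}\ge\frac{3n|\Omega|}{\pi^2}.$$

*The contradiction.* Let $M=\lambda^2Q$. Since $3c^2>\pi^2$, for large $n$ the symmetric part of $M$ has an eigenvalue at least $1+\delta$, where $\delta>0$ depends only on $c$. Let $x$ be a unit eigenvector, and fix $j\in\Omega$.

The entries of $M$ are at most $3c^2/n$ in modulus. So $\|M\|\le3c^2$, both $x_j$ and $(Mx)_j$ are $O(n^{-1/2})$, and $M_{jj}\to0$. Changing $x_j$ by $O(n^{-1/2})$ therefore makes $((M-I)x)_j=0$ while keeping $\langle x,(M-I)x\rangle>0$.

For this $x$, the transition (11) has $q(\omega)=0$, $\xi_j=0$ and $\langle x,\xi\rangle>0$. Shift it by
$$k=\big((\mathbf 1^Tx)e_j-x,\ 0\big)\in\mathcal K.$$
The new $x^+$ is a multiple of $e_j$, so (13) gives $q\ge0$ for the shifted transition. But (15) gives $q=-d\langle x,\xi\rangle<0$. ∎

### 4.4 The most favorable matrices

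The factor $\kappa_r$ is the best that can be guaranteed for all incoherent problems, but special matrices gain more. Over all $A$ and all schedules with $r$ rounds, the supremum of $\lambda L$ subject to (5) is
$$\gamma_r=\frac1r\sum_{k=1}^r\frac1{\sin\frac{(2k-1)\pi}{2r}}=\frac2\pi\ln r+O(1).$$
This follows from a classical Schur multiplier computation (cf. [Mat93]), which we include.

Substitute the spectral decomposition of $\Sigma$ into $K_{ij}=\Sigma_{t_is_j}N_{ij}$. This expresses $K$ as a combination of matrices $DND'$, with $D,D'$ diagonal and unitary, whose coefficients have total modulus $\gamma_r$. Hence $L\le\gamma_r\|N\|$.

Conversely, let $U$ be the orthogonal polar factor of $\Sigma$, and let $A_{ij}=a\Sigma_{ij}U_{ij}$. Put $x_j,z_j,y_j$ in round $j$. Then $N=[aU,-I]$ has norm $\sqrt{a^2+1}$, whereas $L\ge\mathbf 1^TA\mathbf 1/r=a\gamma_r$. Letting $a\to\infty$ proves the claim.

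Since $\gamma_2=\kappa_2=\sqrt2$, the two-round schedule of Theorem 3(a) is optimal for (5) among two-round schedules on *every* matrix, up to a factor $1+O(\rho/L)$.

We have not determined the exact convergence threshold for $r\ge3$. For $A=J_n$ and the best schedule, our results place it asymptotically between $\lambda L=2\kappa_r/\sqrt3$ and $\lambda L=\sqrt{4\min(r,8)/3}$. We also do not know the best coefficients of $\rho$ in Theorem 3.
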